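\documentclass[10pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\eps}{\varepsilon}

\title{Near-optimal Sampling in the Uniform Norm for Hyperbolic Cross and Lower-Set Polynomials on Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the $N$-dimensional space of polynomials in $d$ variables whose exponents lie in a lower set, such as a hyperbolic cross. We determine, up to a factor $N^\eps$, how many sample points are needed to control the uniform norm of these polynomials on a convex body to within a constant. For every $\eps>0$, every lower set and every convex body, $O(N^{1+\eps})$ points suffice, with all constants depending only on $d$ and $\eps$. The points may be drawn independently from the Christoffel density used in weighted least squares. A discrete minimax fit at these points is then within a constant factor of the best uniform approximation. For uniformly distributed points, the sample complexity is the maximum of the normalized inverse Christoffel function, again up to $N^\eps$. For the hyperbolic cross of order $n$, this gives the exponent $2$ on an axis-parallel box, $d+1$ on a ball and $2d$ on the standard simplex. These results answer a question of Zhu and Nakatsukasa. For $d\ge2$, the bound $N^{1+\eps}$ cannot be replaced by $N^{1+o(1)}$ with a fixed norming constant. With the number of points allowed to depend on the domain through a constant factor, the bound extends to finite unions of convex bodies and to convex bodies with finitely many convex holes.
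\end{abstract}

\section{Introduction and Overview of the Paper}

A polynomial fitted to samples on a domain $\Omega\subset\R^d$ can be trusted between the samples only if polynomials that are small on the sample set $X$ are small on all of $\Omega$. The relevant inequality is
\begin{equation}\label{eq:norming}
\|p\|_\Omega\le B\,\|p\|_X\qquad\text{for all $p$ in the approximation space},
\end{equation}
where $\|p\|_A=\sup_A|p|$. Zhu and Nakatsukasa \cite{ZN} base their analysis of the multivariate Vandermonde with Arnoldi (V+A) method on \eqref{eq:norming}. For total and maximum degree spaces of dimension $N$ on convex bodies, they derive it from Markov's inequality with $O(N^2)$ equispaced or $O(N^2\log N)$ random points.

These two spaces have dimension of order $n^d$ at degree $n$, which is soon prohibitive. The usual remedy is a sparser lower set of exponents, above all the hyperbolic cross, whose dimension is $N\asymp n\log^{d-1}n$. For this space the argument of \cite{ZN} needs $n^{2d}$ points, so the saving is lost. In the $L^2$ norm, by contrast, about $N^2$ uniform random points suffice on a class of irregular domains \cite{AH}, and $O(N\log N)$ well-chosen points suffice on any domain \cite{CM}. The sample complexity of the hyperbolic cross in the uniform norm is left open in \cite[Secs.~4.4 and 6]{ZN}.

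In this paper we solve that problem up to a factor $N^\eps$, for all lower sets and all convex bodies. The answer is that the uniform norm costs essentially no more than the $L^2$ norm. Let $K$ be the inverse Christoffel function, whose integral over $\Omega$ is $N$. We prove that independent random points of total intensity at least $CN^\eps K(x)\,dx$ satisfy \eqref{eq:norming} with high probability. Both $B$ and $C$ depend only on $d$ and $\eps$. In particular, $O(N^{1+\eps})$ points suffice, and they can be selected by the sampling step of the algorithm \texttt{VA+Weight} of \cite{ZN}.

For uniformly distributed points we obtain upper and lower bounds that match up to $N^\eps$. On the domains considered in \cite{AH}, $O(N^{2+\eps})$ points suffice. On the standard simplex, however, the exponent $2d$ of \cite{ZN} cannot be improved.

The main difficulty is that a hyperbolic cross is far from convex as a set of exponents. Powers of its polynomials fill a space of dimension of order $n^d$, so arguments that take powers of the whole space lose the sparsity. On the torus one can split a polynomial into frequency blocks by bounded convolution operators, but a general convex body has no such Fourier analysis. We therefore never split the polynomial. We construct functionals that annihilate the individual blocks and combine them by averaging their arguments. Convexity keeps the averages in the domain, and the combined functional annihilates the whole space.

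Section~\ref{sec:main} introduces the notation and states the main theorems. Section~\ref{sec:markov} develops local Markov inequalities for anisotropic degrees. Section~\ref{sec:sampling} proves a Remez inequality and the sample complexity bounds. Section~\ref{sec:strategy} treats approximation errors, \texttt{VA+Weight} and particular domains.

\subsection{Related Work}

Sets satisfying \eqref{eq:norming} were introduced into least-squares theory by Calvi and Levenberg \cite{CL}. For total degree, Dai and Prymak \cite{DP1} proved Kro\'o's conjecture that $O(n^d)$ points suffice on every convex body. Applied to the hyperbolic cross, their theorem gives about $N^d$ points. For an arbitrary space of dimension $N$, $2N$ points give $B=O(\sqrt N)$ \cite{KPUU}. We know of no earlier nearly linear bound with constant $B$ for hyperbolic crosses on general convex bodies.

The periodic problem has a longer history. Kashin and Temlyakov \cite{KT,KKT} showed that a fixed $B$ requires $n^{1+c}$ points for the trigonometric hyperbolic cross. An upper bound with exponent $1+\frac12+\dots+\frac1d$ appears in \cite{DPTT}, and Remez inequalities appear in \cite{TT}. Very recently, Dai and Prymak \cite{DP2} obtained new norming sets, including random ones, for the trigonometric hyperbolic cross. We claim no novelty for the periodic problem, or for the existence of small norming sets on a box, which reduces to it by a cosine substitution.

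In the $L^2$ norm, the role of the Christoffel function was established in \cite{CDL,CM}. It was developed for lower sets in \cite{CCMNT} and for irregular domains in \cite{AC,AH,DC,Mig}.

Several of our tools have known antecedents. Products of annihilating functionals are the idea behind Boolean sums \cite{Gor}. Peak polynomials built from a polynomial metric are central to \cite{DP1}. Our passage from a Nikolskii inequality to random points follows the approach of Kosov \cite{Kos}, which rests on entropy bounds for uniformly convex balls \cite{Tal}. We prove the one-sided version that we need, because our integrability exponent grows with $N$.

\section{Polynomial Spaces and Main Results}\label{sec:main}

A finite set $\Lambda\subset\mathbb N_0^d$ is \emph{lower} if $\alpha\in\Lambda$ and $0\le\beta\le\alpha$ componentwise imply $\beta\in\Lambda$. Let $\PP_\Lambda$ be the real span of the monomials $x^\alpha$, $\alpha\in\Lambda$, and let $N=|\Lambda|$. We always assume $N\ge2$. The main examples are the hyperbolic cross and the boxes,
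\[
\Gamma_n=\Big\{\alpha:\prod_{j=1}^d(\alpha_j+1)\le n\Big\},\qquad
Q(\m)=\{\alpha:\alpha_j<m_j\ \text{for all }j\},
\]
where $\m$ is a vector of positive integers. We write $\PP_\m$ for $\PP_{Q(\m)}$. Note that $|\Gamma_n|\le n(1+\log n)^{d-1}$.

\begin{remark}\textbf{(Norms and Notation)}
A convex body is a compact convex set with nonempty interior. A finite set $X\subset\Omega$ is \emph{$B$-norming} if \eqref{eq:norming} holds on $\PP_\Lambda$. We write $\partial_v=v\cdot\nabla$, and $\|\psi\|$ is the total variation of a signed measure $\psi$. Constants $C_d,c_d>0$ depend only on $d$ and may change from line to line.

Every $p\in\PP_\Lambda$ has total degree less than $N$. The space $\PP_\Lambda$ is invariant under $\partial_v$ and under the substitutions $x\mapsto sx+z$ with $s\in\R$ and $z\in\R^d$.
\end{remark}

For a compact set $D$ of positive volume, the inverse Christoffel function is
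\[
K_{\Lambda,D}(x)=\max_{0\ne p\in\PP_\Lambda}\frac{p(x)^2}{\int_Dp^2\,dy}.
\]
It equals the sum of the squares of any orthonormal basis, so $\int_DK_{\Lambda,D}=N$. Its normalized maximum is
\[
R_\Lambda(D)=\vol(D)\max_DK_{\Lambda,D}.
\]

Let $D$ be a convex body and let $p$ have total degree at most $n$, where $n\ge1$. The univariate Markov inequality gives
\begin{equation}\label{eq:markov}
\Big|\frac{d}{ds}\,p\big(x+s(y-x)\big)\Big|\le2n^2\|p\|_D,\qquad x,y\in D,\quad 0\le s\le1.
\end{equation}
If $|p|$ attains its maximum at $x$, then $|p|\ge\frac12\|p\|_D$ on $x+(D-x)/(4n^2)$. Hence, if $n$ bounds the total degree on $\PP_\Lambda$,
\begin{equation}\label{eq:Rbound}
R_\Lambda(D)\le4^{d+1}n^{2d},\qquad\text{and in particular}\qquad R_\Lambda(D)\le4^{d+1}N^{2d}.
\end{equation}

\begin{theorem}\label{thm:convex}\textbf{(Sample Complexity on Convex Bodies)}
For $d\ge1$ and $0<\eps\le1$ there are constants $B$ and $C$, depending only on $d$ and $\eps$, with the following property. Let $\Omega\subset\R^d$ be a convex body, let $\Lambda$ be a lower set of size $N$, and let $u\ge1$. Let $X$ consist of $M$ independent points, where either
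\begin{enumerate}
\item the points have density $K_{\Lambda,\Omega}/N$ on $\Omega$ and $M\ge CuN^{1+\eps}$, or
\item the points are uniform on $\Omega$ and $M\ge CuN^\eps R_\Lambda(\Omega)$.
\end{enumerate}
Then $X$ is $B$-norming with probability at least $1-e^{-u}$.
\end{theorem}

Convexity is needed only locally, in the following sense.

\begin{definition}\textbf{(Christoffel Majorant)}
Let $\Omega\subset\R^d$ be nonempty and compact. A bounded Borel function $W$ on $\Omega$ is a \emph{Christoffel majorant} for $\Lambda$ if every $x\in\Omega$ lies in a convex body $D\subset\Omega$ with $K_{\Lambda,D}(x)\le W(x)$. We then set $R=\vol(\Omega)\sup_\Omega W$.
\end{definition}

Shrinking the domain increases $K$, so $W\ge K_{\Lambda,\Omega}$. It follows that
\begin{equation}\label{eq:Wrange}
1\le\vol(\Omega)\,W\le R,\qquad N\le\int_\Omega W\le R.
\end{equation}

\begin{theorem}\label{thm:general}\textbf{(Sample Complexity on Unions of Convex Bodies)}
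For $d\ge1$ and $0<\eps\le1$ there are constants $B$ and $C$, depending only on $d$ and $\eps$, with the following property. Let $W$ be a Christoffel majorant for a lower set $\Lambda$ on a compact set $\Omega\subset\R^d$, and let $u\ge1$. Let $x_1,\dots,x_M\in\Omega$ be independent, with laws $\rho_1,\dots,\rho_M$ satisfying
\[
\rho_1+\dots+\rho_M\ge CuR^\eps\,W(x)\,dx.
\]
Then $\{x_1,\dots,x_M\}$ is $B$-norming with probability at least $1-e^{-u}$.
\end{theorem}

Theorem~\ref{thm:convex} follows by taking $W=K_{\Lambda,\Omega}$, replacing $\eps$ by $\eps/(2d)$, and using \eqref{eq:Rbound}. The next theorem shows that both of its parts are nearly sharp.

\begin{theorem}\label{thm:lower}\textbf{(Lower Bounds)}
Let $\Omega\subset\R^d$ be compact with nonempty interior, and let $B\ge1$.
\begin{enumerate}
\item If $d\ge2$, every $B$-norming set for $\PP_{\Gamma_n}$ has at least $c_1n^{1+c_2/B^2}$ points. Here $c_1>0$ depends only on $\Omega$, and $c_2>0$ is absolute.
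\item For any lower set $\Lambda$, the probability that $M$ uniformly distributed points are $B$-norming is at most $MB^2/R_\Lambda(\Omega)$.
\end{enumerate}
\end{theorem}

\noindent\textbf{The proof of Theorem~\ref{thm:general} has three steps.}
\begin{enumerate}
\item We cover $\Lambda$ by a bounded number of boxes. For each box and each point $x$, we find a convex set of volume about $1/W(x)$ on which the polynomials of that box vary slowly (Section~\ref{sec:markov}).
\item A mixed difference, with one step in each of these sets, nearly annihilates $\PP_\Lambda$. Hence no polynomial in $\PP_\Lambda$ can be large only on a very small set (Section~\ref{sec:remez}).
\item We build a small family of sets such that meeting all of them makes $X$ norming, and we apply a union bound (Section~\ref{sec:random}).
\end{enumerate}

\section{Local Markov Inequalities for Anisotropic Degrees}\label{sec:markov}

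Throughout this section $D$ is a convex body. For $x\in D$ and $v\in\R^d$, define
\begin{align*}
F_\m(x,v)&=\max\{|\partial_vg(x)|:g\in\PP_\m,\ \|g\|_D\le1\},\\
U_\m(x)&=\{y\in D:F_\m(x,y-x)\le1\}.
\end{align*}
The function $F_\m(x,\cdot)$ is a seminorm, so $U_\m(x)$ is a compact convex set containing $x$.

\begin{lemma}\label{lem:basic}\textbf{(Local Taylor Bounds)}
Suppose that $x,x+v\in D$, and put $F=F_\m(x,v)$. If $g\in\PP_\m$, $\|g\|_D\le1$ and $0\le s\le\frac12$, then
\[
|g(x+sv)-g(x)|\le2sF,\qquad |g(x+sv)-g(x)-s\,\partial_vg(x)|\le8s^2F^2.
\]
\end{lemma}

\begin{proof}
Let $y,z\in D$ and $0<a\le1$. The substitution $\xi\mapsto a\xi+(1-a)z$ maps $D$ into itself and preserves $\PP_\m$. Therefore
\begin{equation}\label{eq:homothety}
F_\m\big(ay+(1-a)z,v\big)\le F_\m(y,v)/a.
\end{equation}
In particular, $F_\m(x+sv,v)\le2F$ for $0\le s\le\frac12$. Integration gives the first bound.

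For $y\in D$, the polynomial $\tilde g(\xi)=(\partial_vg)\big(\frac{y+\xi}2\big)$ belongs to $\PP_\m$. By \eqref{eq:homothety}, $\|\tilde g\|_D\le2F_\m(y,v)$. Thus
\[
|\partial_v^2g(y)|=2|\partial_v\tilde g(y)|\le4F_\m(y,v)^2.
\]
For $y=x+sv$ this is at most $16F^2$, and Taylor's theorem gives the second bound.
\end{proof}

\subsection{Products of Annihilating Functionals}

Let $\sigma_1,\dots,\sigma_k$ be linear functionals on polynomials in $d$ variables. For a polynomial $G(\xi_1,\dots,\xi_k)$ with $\xi_i\in\R^d$, let $(\sigma_1\otimes\dots\otimes\sigma_k)G$ be the result of applying $\sigma_i$ in the variable $\xi_i$ for each $i$.

Suppose that $G$ has degree at most $n$ in each $\xi_i$, and that $|\sigma_ig|\le A_i\|g\|_D$ whenever $\deg g\le n$. Applying the functionals one at a time gives
\begin{equation}\label{eq:tensor}
|(\sigma_1\otimes\dots\otimes\sigma_k)G|\le A_1\cdots A_k\,\|G\|_{D^k}.
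\end{equation}

\begin{lemma}\label{lem:annih}\textbf{(Annihilation)}
Let $G=p\big(z+s(\xi_1+\dots+\xi_k)\big)$, where $z\in\R^d$ and $s\in\R$. Suppose that $\sigma_i$ vanishes on $\PP_{\m_i}$ for each $i$. Then $(\sigma_1\otimes\dots\otimes\sigma_k)G=0$ in each of the following cases:
\begin{enumerate}
\item $p\in\PP_{\m_1}+\dots+\PP_{\m_k}$;
\item all $\m_i$ equal $\m$, $p\in\PP_{t\m}$ for a positive integer $t$, and $k\ge dt$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to consider $p=x^\alpha$. Then $G$ is a linear combination of monomials $\xi_1^{\beta_1}\cdots\xi_k^{\beta_k}$ with $\beta_1+\dots+\beta_k\le\alpha$. Such a monomial is annihilated if $\beta_i\in Q(\m_i)$ for some $i$.

In the first case, $\alpha\in Q(\m_i)$ for some $i$, and hence $\beta_i\in Q(\m_i)$.

In the second case, suppose that no $\beta_i$ lies in $Q(\m)$. Then each $\beta_i$ has a coordinate $j$ with $(\beta_i)_j\ge m_j$. Since $k\ge dt$, some $j$ occurs at least $t$ times. This gives $\alpha_j\ge tm_j$, a contradiction.
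\end{proof}

The second case lets us compare different degrees without any information on the shape of $D$.

\begin{lemma}\label{lem:raise}\textbf{(Raising the Degree)}
Let $t$ be a positive integer, and let $n\ge2$ bound the total degree on $\PP_{t\m}$. If $y\in U_\m(x)$, then
\[
F_{t\m}(x,y-x)\le C_d(t\log n)^2.
\]
\end{lemma}

\begin{proof}
Put $\theta=1/(8e)$ and $v=\theta(y-x)$, and let $\Delta$ be the functional $g\mapsto\partial_vg(x)$. Its norm on $\PP_\m$ is at most $\theta$. By the Hahn--Banach theorem, there is a signed measure $\psi$ on $D$ with $\|\psi\|\le\theta$ such that $\sigma=\Delta-\psi$ vanishes on $\PP_\m$. By \eqref{eq:markov}, $\sigma$ has norm at most $3n^2$ on polynomials of degree at most $n$.

Let $p\in\PP_{t\m}$ with $\|p\|_D\le1$. For $k\ge dt$, set
\[
G(\xi_1,\dots,\xi_k)=p\Big(\frac{\xi_1+\dots+\xi_k}k\Big).
\]
Convexity gives $|G|\le1$ on $D^k$, and $\Delta^{\otimes k}G=k^{-k}\partial_v^kp(x)$.

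Expand $\Delta^{\otimes k}=(\sigma+\psi)^{\otimes k}$ into $2^k$ terms. A term with at least $dt$ factors $\sigma$ vanishes by Lemma~\ref{lem:annih}(2), applied with the remaining variables fixed. By \eqref{eq:tensor}, each other term has modulus at most $\theta^k(3n^2/\theta)^{dt}$. Since $k^k\le e^kk!$, we obtain
\[
\frac{|\partial_v^kp(x)|}{k!}\le(2e\theta)^k(3n^2/\theta)^{dt}=4^{-k}(24en^2)^{dt}.
\]
The right side is at most $2^{-k}$ for $k\ge k_1:=\lceil dt\log_2(24en^2)\rceil$.

Let $T$ be the Taylor polynomial of degree $k_1-1$ of $s\mapsto p(x+sv)$ at $0$. The omitted terms sum to at most $1$ in modulus on $[0,1]$, so $|T|\le2$ there. Markov's inequality gives $|\partial_vp(x)|=|T'(0)|\le4k_1^2$. Dividing by $\theta$ proves the lemma.
\end{proof}

\subsection{Volume Bounds}

\begin{lemma}\label{lem:volume}\textbf{(Volume at a Reduced Degree)}
There is a positive integer $r\le C_d\log^2N$ with the following property. If $Q(\m)\subset\Lambda$ and $m_j'=\lceil m_j/r\rceil$ for all $j$, then
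\[
\vol U_{\m'}(x)\ge\frac1{2K_{\Lambda,D}(x)}\qquad\text{for all }x\in D.
\]
\end{lemma}

\begin{proof}
We construct a polynomial in $\PP_\Lambda$ that equals $1$ at $x$ and is negligible outside $U_{\m'}(x)$.

The gradients $\nabla g(x)$, for $g\in\PP_{\m'}$ with $\|g\|_D\le1$, form a compact subset of $\R^d$. Choose from this set a basis of its span with maximal determinant. By Cramer's rule, every gradient in the set has coordinates of modulus at most $1$ in this basis. Padding with zeros if necessary, we obtain $g_1,\dots,g_d\in\PP_{\m'}$ with $\|g_i\|_D\le1$ and
\[
F_{\m'}(x,v)\le d\max_i|\partial_vg_i(x)|\qquad\text{for all }v\in\R^d.
\]
Put $j_0=\lceil\log_2(64dN^2)\rceil$ and define
\[
h(y)=\frac1{4dj_0}\sum_{i=1}^d\sum_{j=1}^{j_0}\Big(g_i\big(x+2^{-j}(y-x)\big)-g_i(x)\Big)^2.
\]
Then $0\le h\le1$ on $D$, and $h(x)=0$.

Let $y\in D\setminus U_{\m'}(x)$, and write $v=y-x$ and $F=F_{\m'}(x,v)$. By \eqref{eq:markov}, $1<F\le2N^2$. Choose $i$ with $|\partial_vg_i(x)|\ge F/d$. Choose $s=2^{-j}$ with $\frac1{32d}<sF\le\frac1{16d}$, and note that $1\le j\le j_0$. Lemma~\ref{lem:basic} gives
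\[
|g_i(x+sv)-g_i(x)|\ge\frac{sF}d-8s^2F^2\ge\frac{sF}{2d}\ge\frac1{64d^2}.
\]
Thus $h\ge c_d/j_0$ on $D\setminus U_{\m'}(x)$.

We can therefore choose an even $r\le C_d\log^2N$, depending only on $d$ and $N$, such that $e^{-rh}\le(2\cdot4^{d+1}N^{2d})^{-1}$ on that set. The polynomial $p=(1-h)^{r/2}$ has degree at most $r(m_j'-1)<m_j$ in the $j$th variable. Hence $p\in\PP_\Lambda$. Since $p(x)=1$, inequality \eqref{eq:Rbound} gives
\[
\frac1{K_{\Lambda,D}(x)}\le\int_Dp^2\le\vol U_{\m'}(x)+\frac{\vol D}{2\cdot4^{d+1}N^{2d}}\le\vol U_{\m'}(x)+\frac1{2K_{\Lambda,D}(x)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cover}\textbf{(Covering by Boxes)}
Let $L$ be a positive integer, let $J=(L+1)^d$, and let $R\ge N$. There are boxes $Q(\m_1),\dots,Q(\m_J)$ covering $\Lambda$ such that, for every convex body $D$, every $x\in D$ and every $l$,
\[
\vol U_{\m_l}(x)\ge\frac{c\,R^{-3d/L}}{K_{\Lambda,D}(x)},\qquad c=c(d,L)>0.
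\]
\end{lemma}

\begin{proof}
Put $t=\lceil R^{1/L}\rceil\ge2$. Given $\alpha\in\Lambda$, let $m_j$ be the largest power of $t$ not exceeding $\alpha_j+1$. Then $Q(\m)\subset\Lambda$ and $\alpha\in Q(t\m)$. Since $m_j\le N\le t^L$, at most $J$ vectors $\m$ arise. We take the corresponding vectors $t\m$ as $\m_1,\dots,\m_J$, with repetitions if necessary.

Fix one such $\m$, and take $r$ and $\m'$ from Lemma~\ref{lem:volume}. Then $\PP_{t\m}\subset\PP_{rt\m'}$, and the total degree on the larger space is at most $drtN\le C_dR^3$. Apply Lemma~\ref{lem:raise} to $\m'$ with the factor $rt$. It shows that
\[
U_{t\m}(x)\supset x+\frac{U_{\m'}(x)-x}{C_d(t\log^3R)^2}.
\]
Now take volumes, and use $t\le2R^{1/L}$ and $\log^6R\le(6L)^6R^{1/L}$.
\end{proof}

\section{Sample Complexity in the Uniform Norm}\label{sec:sampling}

In Sections~\ref{sec:remez} and \ref{sec:random}, $\Omega$, $\Lambda$, $W$, $R$ and $\eps$ are as in Theorem~\ref{thm:general}. We fix
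\[
L=\lceil(3d+3)/\eps\rceil,\qquad J=(L+1)^d,\qquad\beta=2^{-J-1},\qquad b=\beta^L.
\]
Let $\mu$ be the measure $W\,dx$ on $\Omega$. In these two subsections, constants $c,C>0$ depend only on $d$ and $\eps$.

\subsection{A Remez Inequality}\label{sec:remez}

\begin{lemma}\label{lem:local}\textbf{(Spreading of Large Values)}
Let $p\in\PP_\Lambda$ with $\|p\|_\Omega\le1$. If $x\in\Omega$ and $|p(x)|\ge\eta>0$, then
\[
\vol\{y\in\Omega:|p(y)|\ge\beta\eta\}\ge\frac{c\,\eta^dR^{-3d/L}}{W(x)}.
\]
\end{lemma}

\begin{proof}
Choose a convex body $D\subset\Omega$ containing $x$ with $K_{\Lambda,D}(x)\le W(x)$. Take the boxes of Lemma~\ref{lem:cover}, and put $s=\eta/(J2^{J+2})$.

Fix points $y_l\in U_{\m_l}(x)$ for $1\le l\le J$, and define
\[
\Delta_lg=g(x)-g\big(x+s(y_l-x)\big).
\]
By Lemma~\ref{lem:basic}, $\Delta_l$ has norm at most $2s$ on $\PP_{\m_l}$. Hence there is a signed measure $\psi_l$ on $D$ with $\|\psi_l\|\le2s$ such that $\Delta_l-\psi_l$ vanishes on $\PP_{\m_l}$.

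Let $G=p\big((\xi_1+\dots+\xi_J)/J\big)$, so that $|G|\le1$ on $D^J$. By Lemma~\ref{lem:annih}(1), the product of the functionals $\Delta_l-\psi_l$ annihilates $G$. Expand this product and estimate by \eqref{eq:tensor} every term that contains some $\psi_l$. This gives
\[
|(\Delta_1\otimes\dots\otimes\Delta_J)G|\le(2+2s)^J-2^J\le2^{J+1}Js=\eta/2.
\]
Written out, the inequality reads
\begin{equation}\label{eq:mixed}
\Big|\sum_{A\subset\{1,\dots,J\}}(-1)^{|A|}p(z_A)\Big|\le\frac\eta2,\qquad
z_A=x+\frac sJ\sum_{l\in A}(y_l-x)\in D.
\end{equation}
Since $|p(z_\varnothing)|\ge\eta$, some nonempty $A$ has $|p(z_A)|\ge\beta\eta$.

Now draw the $y_l$ independently and uniformly from the sets $U_{\m_l}(x)$. There is a fixed nonempty $A$ for which $|p(z_A)|\ge\beta\eta$ with probability at least $2^{-J}$. Pick $l\in A$. Conditionally on the other points, $z_A$ is uniform on a translate of $(s/J)U_{\m_l}(x)$. Therefore
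\[
\vol\{y\in D:|p(y)|\ge\beta\eta\}\ge2^{-J}(s/J)^d\vol U_{\m_l}(x).
\]
Lemma~\ref{lem:cover} completes the proof.
\end{proof}

The set found in Lemma~\ref{lem:local} may lie where $W$ is much smaller than $W(x)$. However, $W$ can drop by a factor $R^{1/L}$ at most $L$ times. This observation gives a bound in terms of $\mu$ without any description of $W$.

\begin{theorem}\label{thm:remez}\textbf{(Remez Inequality for Lower Sets)}
There is $c_0=c_0(d,\eps)\in(0,1]$ such that every $p\in\PP_\Lambda$ satisfies
\[
\mu\{x\in\Omega:|p(x)|\ge b\|p\|_\Omega\}\ge a,\qquad\text{where }a=c_0R^{-(3d+1)/L}.
\]
\end{theorem}

\begin{proof}
We may assume $\|p\|_\Omega=1$. For $0\le i\le L$, let
\[
E_i=\{x\in\Omega:|p(x)|\ge\beta^i\},\qquad w_i=\inf_{E_i}W.
\]
These sets are nonempty, and $w_0/w_L\le R$ by \eqref{eq:Wrange}. Thus $w_{i+1}\ge R^{-1/L}w_i$ for some $i<L$.

Apply Lemma~\ref{lem:local} with $\eta=\beta^i\ge b$, at points of $E_i$ where $W$ approaches $w_i$. We obtain $\vol E_{i+1}\ge cb^dR^{-3d/L}/w_i$. Consequently,
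\[
\mu(E_L)\ge\mu(E_{i+1})\ge w_{i+1}\vol E_{i+1}\ge cb^dR^{-(3d+1)/L}.\qedhere
\]
\end{proof}

\subsection{Randomized Sample Points}\label{sec:random}

Theorem~\ref{thm:remez} shows that a random sample detects any one polynomial. A union bound over an ordinary net of $\PP_\Lambda$ would cost another factor $N$ in the sample size. We avoid this loss by using a different net for each level of $|p|$.

\begin{theorem}\label{thm:hitting}\textbf{(Test Sets)}
There are constants $B$ and $C$, depending only on $d$ and $\eps$, and a finite family $\mathcal E$ of closed subsets of $\Omega$, with the following properties.
\begin{enumerate}
\item Every finite $X\subset\Omega$ that meets all members of $\mathcal E$ is $B$-norming.
\item If $u\ge1$ and $T\ge CuR^\eps$, then $\sum_{E\in\mathcal E}e^{-T\mu(E)}\le e^{-u}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: levels.} Put
\[
q=\max\Big\{2,\frac{\log R}{L\log(64/b)}\Big\},\qquad S=b^{-1}a^{-1/q},\qquad\lambda_0=(2R)^{-1/q}.
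\]
Write $\|\cdot\|_q$ for the norm of $L^q(\mu)$. Theorem~\ref{thm:remez} gives
\begin{equation}\label{eq:nik}
\|p\|_\Omega\le S\|p\|_q\qquad(p\in\PP_\Lambda).
\end{equation}
Since $R^{1/q}\le(64/b)^L$ and $a\ge c_0/R$, we have
\[
1\le S/\lambda_0\le b^{-1}(2/c_0)^{1/2}(64/b)^{2L}=:B/2.
\]

Call the numbers $\lambda=2^i\lambda_0\le S$, $i\ge0$, the \emph{levels}. Their number $I$ is at most $\log_2B$. Suppose that $\|p\|_q=1$. The set $\{|p|<\lambda_0\}$ contributes at most $\lambda_0^q\mu(\Omega)\le\frac12$ to $\int|p|^q\,d\mu$. Hence there is a level $\lambda$ with
\begin{equation}\label{eq:level}
\mu\{|p|\ge\lambda\}\ge\frac{(2\lambda)^{-q}}{2I}.
\end{equation}

\emph{Step 2: an auxiliary mesh.} There is a $2$-norming set $Y\subset\Omega$ with $|Y|\le C_dN^{2d}$, by the following argument from \cite{BBCL}. Let $Y$ be a set of Fekete points of $\Omega$ for total degree $kN$, so that $|Y|\le(kN+1)^d$. Its Lagrange polynomials are bounded by $1$ on $\Omega$. Interpolating $p^k$ therefore gives $\|p\|_\Omega^k\le|Y|\,\|p\|_Y^k$. It remains to choose $k\le C_dN$ with $(kN+1)^d\le2^k$.

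We set
\[
\ell=\log\big(1+|Y|(64S/\lambda_0+3)\big)\le C\log R.
\]

\emph{Step 3: a net for each level.} We claim that, for each level $\lambda$, there is a set $\mathcal N_\lambda\subset\PP_\Lambda$ with
\begin{equation}\label{eq:entropy}
\log|\mathcal N_\lambda|\le(32S/\lambda)^q\,\ell
\end{equation}
such that every $p\in\PP_\Lambda$ with $\|p\|_q\le1$ satisfies $\|p-g\|_\Omega\le\lambda/4$ for some $g\in\mathcal N_\lambda$.

Put $\tau=\lambda/32$. A \emph{constraint} is an inequality $|g(y)-j\tau|\le\tau$, where $y\in Y$ and $j$ is an integer with $|j|\le S/\tau+1$. Given $p$, we build a list of constraints satisfied by $p$, starting from the empty list. At each stage, let $g\in\PP_\Lambda$ be the unique minimizer of $\|g\|_q$ subject to the current list.

If $\|g-p\|_Y\le4\tau$, we stop, and then $\|g-p\|_\Omega\le8\tau=\lambda/4$. Otherwise choose $y\in Y$ with $|g(y)-p(y)|>4\tau$, and append a constraint at $y$ that $p$ satisfies. The new minimizer $g'$ has $|g'(y)-p(y)|\le2\tau$. Thus $\|g'-g\|_q\ge2\tau/S$ by \eqref{eq:nik}.

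The midpoint of $g$ and $g'$ satisfies the old constraints, so its norm is at least $\|g\|_q$. Clarkson's inequality
\[
\Big\|\frac{g+g'}2\Big\|_q^q+\Big\|\frac{g-g'}2\Big\|_q^q\le\frac{\|g\|_q^q+\|g'\|_q^q}2
\]
now gives $\|g'\|_q^q\ge\|g\|_q^q+2(\tau/S)^q$. Every minimizer has norm at most $\|p\|_q\le1$. The process therefore stops within $(S/\tau)^q$ steps. The final polynomial is determined by its list, and counting the lists proves \eqref{eq:entropy}.

\emph{Step 4: the family $\mathcal E$.} Consider the sets
\[
E=\{x\in\Omega:|g(x)|\ge3\lambda/4\},\qquad\lambda\text{ a level},\quad g\in\mathcal N_\lambda.
\]
Let $\mathcal E$ consist of those with $\mu(E)\ge(2\lambda)^{-q}/(2I)$.

Suppose that $X$ meets every member of $\mathcal E$, and let $\|p\|_q=1$. Choose $\lambda$ as in \eqref{eq:level}, and choose $g\in\mathcal N_\lambda$ within $\lambda/4$ of $p$. The corresponding set $E$ contains $\{|p|\ge\lambda\}$, so $E\in\mathcal E$. On $E$ we have $|p|\ge\lambda/2$. Hence $\|p\|_X\ge\lambda_0/2$, while $\|p\|_\Omega\le S$. This proves the first assertion.

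For the second, put $T_0=4I\ell(64S)^q$. Our choice of $q$ gives
\[
T_0=4I\ell\,(64/b)^q/a\le C(\log R)\,R^{(3d+2)/L}\le CR^\eps.
\]
If $T\ge uT_0$, then \eqref{eq:entropy} and $\lambda\le S$ yield
\[
\sum_{E\in\mathcal E}e^{-T\mu(E)}
\le\sum_\lambda\exp\Big((2\lambda)^{-q}\Big[(64S)^q\ell-\frac T{2I}\Big]\Big)
\le I\exp\Big(-\frac T{4I(2S)^q}\Big)
\le Ie^{-32^q\ell u}.
\]
The last expression is at most $e^{-u}$, because $\ell\ge\max\{1,\log I\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The sample misses a set $E\in\mathcal E$ with probability
\[
\prod_{i=1}^M\big(1-\rho_i(E)\big)\le\exp\big(-CuR^\eps\mu(E)\big).
\]
Sum over $E$ and apply Theorem~\ref{thm:hitting}.
\end{proof}

\subsection{Lower Bounds}

We use the following consequence of the theorem of Kashin and Temlyakov \cite{KT}; see also \cite{KKT}. Let $\mathcal T_n$ be the real trigonometric polynomials on $\mathbb T^2$ whose frequencies satisfy $(|k_1|+1)(|k_2|+1)\le n$. There is an absolute $c>0$ such that, for $Z\subset\mathbb T^2$ and $B'\ge1$,
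\begin{equation}\label{eq:KT}
\|f\|_{\mathbb T^2}\le B'\|f\|_Z\ \text{ for all }f\in\mathcal T_n
\quad\Longrightarrow\quad|Z|\ge c\,n^{1+c/B'^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the first assertion, rescale so that $\Omega\subset[-1,1]^d$, and put $\theta(x)=(\arccos x_1,\arccos x_2)$. The set $\theta(\Omega)$ contains a closed square $V\subset(0,\pi)^2$. Let $\Sigma$ be the group of the four sign changes of $\mathbb T^2$.

Fix a real trigonometric polynomial $w$ such that $|w|\le1$ everywhere, $w\ge\frac34$ on $V$, and $|w|\le\frac1{12}$ on the three reflected copies of $V$. Let $r$ bound its degree in each variable. Fix also a finite set $A\subset\mathbb T^2$ with $A+V=\mathbb T^2$. These choices depend only on $\Omega$. Put $n'=\lfloor n/(r+1)^2\rfloor$. After decreasing $c_1$, we may assume $n'\ge1$.

Let $f\in\mathcal T_{n'}$ have norm $1$, attained at $z+\theta_0$ with $z\in A$ and $\theta_0\in V$. The function
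\[
g(\theta)=\sum_{\sigma\in\Sigma}w(\sigma\theta)f(z+\sigma\theta)
\]
is even in each variable. Hence $p(x)=g(\theta(x))$ belongs to $\PP_{\Gamma_n}$. Moreover, $\|p\|_\Omega\ge|g(\theta_0)|\ge\frac34-\frac3{12}=\frac12$.

If $X$ is $B$-norming, it follows that $\frac12\le4B\|f\|_Z$, where
\[
Z=\{z+\sigma\theta(x):z\in A,\ \sigma\in\Sigma,\ x\in X\}.
\]
This set does not depend on $f$, and $|Z|\le4|A||X|$. Applying \eqref{eq:KT} to $\mathcal T_{n'}$ with $B'=8B$ proves the first assertion.

For the second, let $x_0$ maximize $K_{\Lambda,\Omega}$ on $\Omega$. Choose $p\in\PP_\Lambda$ with $p(x_0)=1$ and $\int_\Omega p^2=1/K_{\Lambda,\Omega}(x_0)$. A $B$-norming set must meet $\{|p|\ge1/B\}$. By Chebyshev's inequality, each uniform point lies in this set with probability at most $B^2/R_\Lambda(\Omega)$.
\end{proof}

\section{Near-Optimal Sampling Strategy and Applications}\label{sec:strategy}

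\subsection{Error Bound}

For $f\in C(\Omega)$, write $E_\Lambda(f)=\min_{p\in\PP_\Lambda}\|f-p\|_\Omega$.

\begin{corollary}\label{cor:error}\textbf{(Near-Best Uniform Approximation)}
Let $X$ be $B$-norming, for instance a set of $O(N^{1+\eps})$ points supplied by Theorem~\ref{thm:convex}. Let $f\in C(\Omega)$, and let the data $\tilde f$ satisfy $\|f-\tilde f\|_X\le\eta$. If $p_X\in\PP_\Lambda$ minimizes $\|\tilde f-p\|_X$, then
\[
\|f-p_X\|_\Omega\le(1+2B)E_\Lambda(f)+2B\eta.
\]
\end{corollary}

\begin{proof}
Let $p^*$ be a best approximation to $f$. Both $p^*$ and $p_X$ are within $E_\Lambda(f)+\eta$ of $\tilde f$ on $X$. Hence $\|p^*-p_X\|_\Omega\le2B(E_\Lambda(f)+\eta)$.
\end{proof}

This discrete minimax problem is a linear program, and it is the problem targeted by \texttt{VA+Lawson} in \cite{ZN}. We do not claim a constant factor for the least-squares fit.

\begin{remark}\textbf{(One Sample for All Lower Sets)}
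Every lower set with at most $N$ elements is contained in $\Gamma_N$, and $|\Gamma_N|\le N(1+\log N)^{d-1}$. On a convex body, a single set of $O(N^{1+\eps})$ points is therefore norming for all of these spaces at once. The lower set may then be chosen after the data have been collected.
\end{remark}

\subsection{The Points Selected by \texttt{VA+Weight}}

The density $K_{\Lambda,\Omega}/N$ is seldom known explicitly. The sampling step of \texttt{VA+Weight} \cite{ZN}, which follows \cite{AC,Mig}, replaces it by a discrete distribution:
\begin{enumerate}
\item Draw independent uniform candidates $x_1,\dots,x_M\in\Omega$.
\item Form a matrix $\mathbf Q$ with orthonormal columns spanning $\{(p(x_i))_{i=1}^M:p\in\PP_\Lambda\}$.
\item Draw $\hat M$ candidates independently, with probabilities $\pi_i$ proportional to $\sum_j\mathbf Q_{ij}^2$.
\end{enumerate}
The function $f$ is needed only at the selected points.

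\begin{theorem}\label{thm:weight}\textbf{(Two-Stage Sampling)}
For $0<\eps\le1$ there are constants $B$ and $C$, depending only on $d$ and $\eps$, with the following property. Let $\Omega$ be a convex body, let $\Lambda$ be a lower set, and let $u\ge1$. Suppose that
\[
M\ge CuN^\eps R_\Lambda(\Omega),\qquad\hat M\ge CuN^{1+\eps}.
\]
Then, in exact arithmetic, the selected points are $B$-norming with probability at least $1-2e^{-u}$.
\end{theorem}

\begin{proof}
Rescale so that $\vol\Omega=1$, and write $K=K_{\Lambda,\Omega}$ and $R=\max_\Omega K$. Let $\phi$ be a column vector formed from an orthonormal basis of $\PP_\Lambda$, and put $\mathbf G=M^{-1}\sum_i\phi(x_i)\phi(x_i)^T$. The matrix Chernoff bound \cite[Thm.~1]{CDL} states that
\[
\mathbb P\big(\|\mathbf G-\mathbf I\|_2>\tfrac12\big)\le2Ne^{-M/(10R)}.
\]
This is at most $e^{-u}$ if $C$ is large. On the complementary event,
\[
\pi_i=\frac{\phi(x_i)^T\mathbf G^{-1}\phi(x_i)}{MN}\ge\frac{K(x_i)}{2MN}.
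\]

Put $\gamma=\hat M/(2MN)$, and let $E\subset\Omega$ be closed. The probability that $\|\mathbf G-\mathbf I\|_2\le\frac12$ and that no selected point lies in $E$ is at most
\[
\mathbb E\exp\Big(-\gamma\sum_{x_i\in E}K(x_i)\Big)
\le\exp\Big(-M\int_E\big(1-e^{-\gamma K}\big)\Big)
\le\exp\Big(-T\int_EK\Big),
\]
where $T=\frac12\min\{\hat M/(2N),M/R\}$. The last step uses $1-e^{-\gamma K}\ge\frac12K\min\{\gamma,1/R\}$.

Apply Theorem~\ref{thm:hitting} with $W=K$ and with $\eps/(2d)$ in place of $\eps$. By \eqref{eq:Rbound}, its condition on $T$ holds if $C$ is large. Summing over $E\in\mathcal E$ finishes the proof.
\end{proof}

\subsection{Examples}

\begin{example}\textbf{(Hyperbolic Cross with Uniform Random Points)}
The space $\PP_{\Gamma_n}$ contains all polynomials in $x_1$ of degree less than $n$. It is contained in the space of total degree less than $n$.
\begin{enumerate}
\item On an axis-parallel box, the Legendre basis gives $R_\Lambda=\sum_{\alpha\in\Lambda}\prod_j(2\alpha_j+1)$. This is at most $N^2$ for every lower set \cite{CCMNT}, and at least $n^2$ for $\Gamma_n$.
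\item On the unit ball, $R_{\Gamma_n}\asymp n^{d+1}$. The upper bound is the known total degree estimate \cite{DiP,DC}. For the lower bound, the marginal density of $x_1$ is a Jacobi weight with exponent $\nu=(d-1)/2$ at $x_1=1$. The univariate inverse Christoffel function at that endpoint has order $n^{2\nu+2}$.
\item On the simplex $\{x_j\ge0,\ \sum_jx_j\le1\}$, the same argument with $\nu=d-1$, together with \eqref{eq:Rbound}, gives $R_{\Gamma_n}\asymp n^{2d}$.
\end{enumerate}
Let $\kappa=2$, $d+1$ and $2d$ in the three cases, and fix $\eps>0$. By Theorem~\ref{thm:convex}, $n^{\kappa+\eps}$ independent uniform points are $B(d,\eps)$-norming with probability tending to one. By Theorem~\ref{thm:lower}, $n^{\kappa-\eps}$ such points are $B$-norming with probability tending to zero, for every fixed $B$.
\end{example}

\begin{example}\textbf{(Domains with the $\lambda$-Rectangle Property)}
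Suppose, as in \cite{AH}, that the compact set $\Omega$ is a possibly infinite union of axis-parallel boxes, each of volume at least $\lambda\vol\Omega$. By the bound for boxes above, the constant $W=N^2/(\lambda\vol\Omega)$ is a Christoffel majorant for every lower set.

Theorem~\ref{thm:general} shows that $Cu(N^2/\lambda)^{1+\eps}$ independent uniform points are $B$-norming with probability at least $1-e^{-u}$. Thus the quadratic $L^2$ scaling of \cite{AH} persists in the uniform norm, up to $\eps$ in the exponent.
\end{example}

\begin{corollary}\textbf{(Nonconvex Domains)}
Let $0<\eps\le1$. Suppose that $\Omega$ is either
\begin{enumerate}
\item a finite union of convex bodies, or
\item a convex body $D_0$ with the interiors of finitely many disjoint convex bodies, all lying in the interior of $D_0$, removed.
\end{enumerate}
Then every lower set $\Lambda$ has a $B(d,\eps)$-norming set on $\Omega$ with at most $C(\Omega,\eps)N^{1+\eps}$ points.
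\end{corollary}

\begin{proof}
In the first case, take the union of the norming sets that Theorem~\ref{thm:convex} supplies for the pieces.

For the second case we need a bound at the centre $x$ of a centrally symmetric convex body $D$. If $y\in x+\frac12(D-x)$, then $x=\frac23y+\frac13z$ for some $z\in D$. The substitution $\xi\mapsto\frac23\xi+\frac13z$ gives $K_{\Lambda,D}(x)\le(3/2)^dK_{\Lambda,D}(y)$. Integrating over these $y$ yields
\begin{equation}\label{eq:centre}
K_{\Lambda,D}(x)\le3^dN/\vol D.
\end{equation}

Choose $r>0$ so that the $3r$-neighbourhoods of the holes are disjoint and lie in $D_0$. Let $t(x)$ be the distance from $x$ to the holes. If $x\in\Omega$ and $t(x)\le r$, write $x=x^*+t(x)\nu$, where $\nu$ is an outer unit normal to the nearest hole at its boundary point $x^*$. The cylinder
\[
\{x^*+s\nu+v:0\le s\le2r,\ v\perp\nu,\ |v|\le r\}
\]
lies in $\Omega$. Apply \eqref{eq:Rbound} to this cylinder. When $t(x)>0$, apply also \eqref{eq:centre} to its part with $s\le2t(x)$. This shows that $W(x)=C\min\{N^{2d},N/t(x)\}$ is an admissible value at $x$, with $C$ depending only on $\Omega$.

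By compactness, $\Omega\cap\{t\ge r\}$ is covered by finitely many convex bodies $D_i\subset\Omega$, each the intersection of $D_0$ with a small ball. Where $t>r$, we set $W=\sum_iK_{\Lambda,D_i}\mathbf 1_{D_i}$.

Since $\vol(\Omega\cap\{t\le s\})\le Cs$, the resulting majorant satisfies $\int_\Omega W\le CN\log N$ and $R\le CN^{2d}$. Draw points with density proportional to $W$, and apply Theorem~\ref{thm:general} with $\eps/(4d)$ in place of $\eps$.
\end{proof}

\section{Conclusions and Future Works}

On convex bodies in a fixed dimension, the Christoffel function governs random sampling in the uniform norm for every lower set, up to a factor $N^\eps$. The sparsity of a hyperbolic cross therefore carries over to the number of function values needed for near-best uniform approximation. The sampling distribution already used for weighted least squares achieves this.

The constants are large. Tracing the proof gives $B\le\exp(C_d\eps^{-d-2})$, while Theorem~\ref{thm:lower} forces only $B\ge c\,\eps^{-1/2}$ for $d\ge2$. Our theorems identify the exponents but do not give practical sample sizes, and the true dependence of $B$ on $\eps$ for general convex bodies remains to be found. We also do not know whether $O(N^{1+\eps})$ points suffice for all lower sets on all Lipschitz domains, or on all compact sets.

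\end{document}
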